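# DMVP: A Trichotomy for Foremost Coverage under Time-Bounded Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic Map Visitation Problem (DMVP), an agent must visit every vertex of a time-varying graph as early as possible. Aaron, Krizanc and Meyerson asked whether some class of underlying graphs makes DMVP NP-hard when edges merely recur, but not when every edge recurs within $\Delta$ steps. For each fixed $\Delta\ge2$, we classify single-agent DMVP over every class of connected graphs that is closed under topological minors. The problem is NP-complete if the class contains all stars, all combs, or all tripods (three-armed caterpillars). Otherwise it is solvable in $n^{O(\log n)}$ time. In that case, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, it is polynomial exactly when the class also misses some caterpillar of maximum degree three. Such caterpillars therefore answer the question affirmatively, unless NP has quasi-polynomial algorithms. The case of stars proves a conjecture of the same authors. Without the closure assumption, every increment of $\Delta$ matters: for each $\Delta$ we give a class of trees over which DMVP is quasi-polynomial with bound $\Delta$ and NP-complete with bound $\Delta+1$.

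## 1 Introduction

An agent inspecting a changing environment may find a passage closed and have to wait for it. It is natural to hope that planning becomes easier if no passage stays closed for long. Aaron, Krizanc and Meyerson [1] studied this through the *Dynamic Map Visitation Problem* (DMVP), using the classes of time-varying graphs (TVGs) of [6]. In the class $\mathcal R$, every edge eventually returns. In the class $\mathcal B$, it returns within $\Delta$ steps. They showed that the bound helps with approximation. For exact solutions, however, they found no topology on which the two classes differ, and they left three problems on this point.

1. Is there a class of underlying graphs over which DMVP is NP-hard in $\mathcal R$ but not in $\mathcal B$?
2. Is DMVP NP-hard on stars when $\Delta=2$? They conjectured that it is.
3. Are the same topologies solvable in polynomial time in $\mathcal R$ and in $\mathcal B$? They conjectured that they are.

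Every finite input lies in $\mathcal B$ if $\Delta$ may be arbitrarily large, so we consider these problems for fixed $\Delta$.

Single-agent DMVP has also been studied extensively as *temporal exploration* [8, 9, 13]. It is NP-hard on always-connected graphs of pathwidth two [4]. The version with return to the start is NP-hard on stars with few appearances per edge [3, 5], by reductions in which edges are absent for long periods. For frequently recurring edges, bounds on the exploration time appear in [1, 2]. The closest recent work [12] enlarges the known polynomial region in $\mathcal R$, and disproves the description of that region conjectured in [1]. To our knowledge, the three problems above have remained open.

We settle all three, the first and third under standard complexity assumptions. The first two answers come from a classification of all graph classes that are closed under topological minors. Its boundary lies in an unexpected place. On a path with pendant edges, an agent that passes back and forth many times could use those passes to cover the area piece by piece. As a result, logarithmically many passes suffice, and there is a quasi-polynomial algorithm. If *three* such paths meet at one vertex, the dynamics can force polynomially many passes, and the problem is NP-hard even for $\Delta=2$.

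### 1.1 Definitions and TVG Concepts

**Definition 1.** A *TVG* consists of a connected, simple, undirected *underlying graph* $G$ on $n$ vertices, and a list of the edges *present* in each step $0,\dots,T-1$. Step $t$ leads from time $t$ to time $t+1$. In each step of a *journey*, the agent either waits or *moves* along a present edge. A journey is *covering* if it visits every vertex.

**Definition 2.** A TVG is in $\mathcal B_\Delta$ if each edge is present in at least one of every $\Delta$ consecutive steps.

As in [1], the input is an initial part of an infinite TVG, so membership in $\mathcal R$ places no restriction on it. Thus $\mathcal B_1\subset\mathcal B_2\subset\dots\subset\mathcal R$.

**Problem (DMVP).** Given a TVG and a start vertex, find a covering journey that starts there at time 0 and ends as early as possible. The decision version asks whether some covering journey ends by a given deadline.

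There is a single agent throughout the paper. We use the following topologies.

- A *star* is a tree in which one vertex is adjacent to all the others.
- A *comb* is a tree of maximum degree at most three whose vertices of degree three lie on one path.
- A *caterpillar* is a path, called its *spine*, with at most one pendant edge, called a *tooth*, at each vertex. In particular, our caterpillars have maximum degree at most three.
- A *tripod* consists of three paths, called *arms*, that share one end, with at most one tooth at each of their other vertices.

A graph $H$ is a *topological minor* of $G$ if $G$ contains a subdivision of $H$. A class $\mathcal C$ of connected graphs is *closed* if it contains all connected topological minors of its members. Examples are spiders, combs, trees of bounded degree, and connected planar graphs.

### 1.2 Main Results

**Theorem 1 (Trichotomy).** *Fix $\Delta\ge2$ and a closed class $\mathcal C$. Exactly one of the following cases applies.*

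*(a) $\mathcal C$ misses some star and some caterpillar. Then DMVP over $\mathcal C$ is solvable in polynomial time, even in $\mathcal R$.*

*(b) $\mathcal C$ contains all caterpillars, but misses some star, some comb and some tripod. Then DMVP over $\mathcal C$ is NP-complete in $\mathcal R$. In $\mathcal B_\Delta$ it is solvable in $n^{O(\log n)}$ time, but not in polynomial time unless $\mathrm{FPT}=\mathrm W[1]$.*

*(c) $\mathcal C$ contains all stars, all combs, or all tripods. Then DMVP over $\mathcal C$ is NP-complete in $\mathcal B_\Delta$.*

| Case | Examples | $\mathcal R$ | $\mathcal B_\Delta$, fixed $\Delta\ge2$ |
|---|---|---|---|
| (a) | paths and cycles | in P | in P |
| (b) | caterpillars | NP-complete | $n^{O(\log n)}$; not in P unless FPT = W[1] |
| (c) | stars, combs, tripods | NP-complete | NP-complete |

*Table 1: Single-agent DMVP over closed classes.*

Hardness on caterpillars in $\mathcal R$ and on combs in $\mathcal B_\Delta$ is due to [1]. The graphs in case (a) turn out to be covered by the algorithms of [1, 12]. We include short proofs of these parts. The other parts are new.

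Case (b) answers the first problem, unless NP has quasi-polynomial algorithms, and case (c) answers the second. For the third, Corollary 1 gives a class that is polynomial in every $\mathcal B_\Delta$ but, under the same assumption, not in $\mathcal R$.

The boundaries in Theorem 1 do not depend on $\Delta$. This fails for classes that are closed only under connected subgraphs.

**Theorem 2 (Hierarchy).** *For every fixed $\Delta\ge1$ there is a class of trees of maximum degree at most three, closed under connected subgraphs, over which DMVP is solvable in $n^{O(\log^3n)}$ time in $\mathcal B_\Delta$ and is NP-complete in $\mathcal B_{\Delta+1}$.*

Section 2 gives preliminaries, Section 3 the lower bounds, Section 4 the upper bounds, and Section 5 open problems.

## 2 Preliminaries

We assume that the input lists every step. The compressed encoding of [1] reduces to this one by [1, Observation 1]. The decision version is then clearly in NP.

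A *tour* of a connected subgraph with $e$ edges is a closed walk of at most $2e$ moves that visits all its vertices. In $\mathcal B_\Delta$, a tour can be completed within $2\Delta e$ steps, from any of its vertices and starting at any time. In particular, algorithms for $\mathcal B_\Delta$ may assume $T\le2\Delta n$.

A journey is *lean* if no journey with fewer moves has the same first and last vertices, has the same start and end times, and visits all of its vertices. Every subjourney of a lean journey is lean. An optimal covering journey with the fewest moves is lean. This choice of journey is in the spirit of the turning around lemma of [1], and is also used in [12].

**Observation 1.** *Every closed subjourney of a lean journey that makes a move has a* private *vertex, that is, one not visited by the rest of the journey.*

*Proof.* Otherwise the agent could wait instead. ∎

A *thread* is a path whose inner vertices have degree two in $G$. A single edge is a thread. An *excursion* from $v$ is the part of a journey between a departure from $v$ and the next return to $v$.

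**Observation 2.** *In a lean journey, at most $2w+2$ excursions from $v$ stay within a given union of $w$ edge-disjoint threads.*

*Proof.* If $v$ is an inner vertex of a thread, split that thread at $v$. Three excursions cannot have private vertices on the same thread, because the middle vertex can only be reached through one of the other two. ∎

A graph has *cutwidth* at most $c$ if its vertices can be ordered so that at most $c$ edges leave each prefix. All our algorithms use the following standard kind of dynamic program.

**Lemma 1.** *Fix $c$. Suppose that $G$ has cutwidth at most $c$, and that if a covering journey exists, then some optimal one visits each vertex at most $r$ times. Then, given $r$, DMVP can be solved in $(nT)^{O(r)}$ time.*

*Proof.* A connected graph has $n^{O(c)}$ vertex sets with at most $c$ leaving edges, so a suitable order can be found by searching these sets.

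Try every final vertex and final time. Label each edge with at most $2r$ moves, each given by a direction and a step in which the edge is present. Add an artificial arrival at the start and an artificial departure at the end. Require that each vertex has an arrival, and that its arrivals can be matched bijectively to departures that are no earlier.

The optimal journey in the hypothesis gives such a labeling. Conversely, the matchings link the moves of such a labeling into a single covering journey, since increasing times rule out cycles. The requirements are local. We can therefore process the vertices in order, remembering only the labels of the edges that leave the current prefix. ∎

## 3 Lower Bounds

We begin with the conjecture on stars.

**Theorem 3.** *DMVP in $\mathcal B_2$ is NP-complete on stars.*

*Proof.* We reduce from Exact Cover by 3-Sets [10]. Let the universe have $3q$ elements, and let $S_1,\dots,S_m$ be the triples, where $m\ge q$. The agent starts at the center, and the deadline is $8m+1$. Divide steps $0,\dots,8m-1$ into $m$ blocks of eight. All edges are present in step $8m$. There are three kinds of leaves, and we write their presence in a block as a binary string.

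- There is one leaf for each *element*. In block $j$ its string is 11010101, 10110101 or 10101101 if it is the first, second or third element of $S_j$. Otherwise its string is 10101010.
- There is one *marker* for each $j$. Its string is 10101010 before block $j$, 10101011 in block $j$, and 01010101 after block $j$.
- There are $m-q+1$ *even fillers*, with string 10101010 in every block, and $m-q$ *odd fillers*, with string 01010101 in every block.

No edge is absent twice in a row, so the TVG is in $\mathcal B_2$.

Suppose there is an exact cover. If $S_j$ belongs to it, the agent spends block $j$ on four round trips of two steps, to the three elements and the marker. Otherwise it makes round trips of three steps to an even and an odd filler, and then visits the marker. It reaches the last filler in step $8m$.

Conversely, a covering journey makes a round trip to every leaf but one, and then a final move. A round trip takes at least two steps, and at least three for a filler. If the last leaf is a filler, the total is at least
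$$2(3q+m)+6(m-q)+1=8m+1,$$
and otherwise it is larger. So if the deadline is met, the round trips tile steps $0,\dots,8m-1$, taking exactly two steps for each element and marker and three for each filler. Marker $j$ must occupy the last two steps of block $j$. The other six steps split as $3+3$ or as $2+2+2$. In the second case, the leaves visited are the elements of $S_j$. These blocks form an exact cover. ∎

The remaining reductions share one gadget, which the agent must cross several times. They extend the flashing and carrying edges and the long final arm of [1, Theorem 3]. The main new task is to force many crossings when the tree has very few long arms.

We reduce from Unary Bin Packing. The input consists of positive integers $s_1,\dots,s_r$ in unary and $k\ge2$ bins of capacity $W$. By adding unit items we may assume $\sum s_i=kW$. Deciding whether the items fit is NP-hard [10], and is W[1]-hard with parameter $k$ [11]. Put
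$$\sigma_0=2(k-1)kW,\qquad \sigma_1=\dots=\sigma_k=2W,\qquad \beta_i=2(k-1)(s_1+\dots+s_i).$$

**The gadget.** The gadget is a caterpillar whose spine runs from $g$ to $g'$. For each item $i$ and bin $j$, in lexicographic order, the spine has two consecutive segments:

- *Group* $(i,j)$ has $s_i+1$ edges, with a tooth of *color* $j$ at each inner vertex.
- *Gate* $(i,j)$ has $\sigma_0+2$ edges and no teeth.

Let $\Lambda_i=\{\beta_{i-1}+2s_ia:0\le a\le k-1\}$. The *permitted delays* of gate $(i,j)$ are the members of $\Lambda_i$ if $j<k$. Gate $(i,k)$ permits only the largest member, which is $\beta_i$.

**The guide.** Let $G$ be a tree in which the gadget meets the remaining edges only at $g$ and $g'$. Choose *waypoints* $z_0,\dots,z_p$. The start vertex $z_0$ is $g$ or lies outside the gadget. The other waypoints are distinct leaves outside the gadget.

An imaginary *guide* makes a *trip* from each waypoint to the next along the path between them, moving in every step. We require that it visit every vertex except the tips of the gadget's teeth, and that at least $k+1$ trips traverse the spine from $g$ to $g'$. The first $k+1$ such traversals are *passes* $0,\dots,k$. At the end of pass $j$ the guide pauses at $g'$ for $\sigma_j$ steps, which belong to the pass. It makes no other pauses. Let $t(z)$ be the time at which it reaches waypoint $z$. The deadline is $t(z_p)$.

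An edge is present exactly when one of the following rules applies.

1. All edges are present in steps divisible by $\Delta$. We call these steps *flashes*.
2. Outside the passes, the edge that the guide is crossing is present.
3. During pass $j\ge1$, the gadget's spine and its teeth of color $j$ are present.
4. During pass 0, all gadget edges outside the gates are present. If this pass begins at time $\tau$, a gate edge that begins at distance $d$ from $g$ is present in step $\tau+d+\lambda$ for each permitted delay $\lambda$ of its gate.

The TVG is in $\mathcal B_\Delta$ by the first rule. Call a journey *punctual* if it is at each waypoint $z$ at time $t(z)$.

**Lemma 2.** *Let $\Delta\ge2$. A punctual covering journey ending at time $t(z_p)$ exists if and only if the items can be packed. This remains true if the flashes are omitted.*

*Proof.* During a trip, define the *delay* of a punctual agent as the elapsed time minus its progress along the trip's path. A forward move preserves the delay, and every other step increases it. The delay ends at $\sigma_j$ on the trip containing pass $j$, and at zero on all other trips. Hence gadget teeth can only be visited during passes. In pass 0, an agent with delay $\lambda$ is at distance $d$ along the spine at time $\tau+d+\lambda$.

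Suppose a packing puts item $i$ in bin $j(i)$. In pass 0, the agent visits the teeth of all groups except the groups $(i,j(i))$. It reaches each gate with a permitted delay, and ends with delay $\beta_r=\sigma_0$. In pass $j\ge 1$, it visits the $W$ remaining teeth of color $j$. At all other times it follows the guide.

Conversely, consider a punctual covering journey. In pass 0 it cannot traverse a whole gate backwards, as this would exceed delay $\sigma_0$. Its final traversal of a gate has at least $\sigma_0+2$ forward moves and at most $\sigma_0$ other steps. Two of the forward moves are therefore consecutive, and one of them is not in a flash. At that moment the delay has a permitted value $\lambda_{i,j}$.

If pass 0 visited a tooth in every group of item $i$, we would have
$$\beta_{i-1}<\lambda_{i,1}<\dots<\lambda_{i,k}.$$
These would be $k+1$ distinct members of $\Lambda_i$, which has only $k$. So for each $i$, some group $(i,j(i))$ is untouched in pass 0.

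The $kW$ teeth of these groups are visited in passes $1,\dots,k$, whose total delay is $2kW$. Each tooth costs delay at least two, and at least three in a pass of the wrong color. Thus each is visited in the pass of its color, and each pass visits at most $W$ of them. The map $i\mapsto j(i)$ is a packing. ∎

It remains to force punctuality. A *stem* is a thread that shares no edge with the gadget and has no waypoint as an inner vertex. Its *base* is the end nearer the gadget, and its *top* is the other end. Its *crown* consists of the top and everything beyond it.

**Lemma 3.** *Suppose that, during some time interval, the guide crosses a stem of $\ell$ edges at most once in each direction. If during this interval the agent crosses the stem in at most $\Delta(\ell-2)$ steps, then this crossing shares a move with the guide's crossing in the same direction.*

*Proof.* Consider the agent's first move along each edge of the stem. At most one of these moves coincides with the guide crossing that edge in the opposite direction. If none is shared with the guide, then at least $\ell-1$ of them occur in distinct flashes. This takes more than $\Delta(\ell-2)$ steps. ∎

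We first recover two results of [1] in the form that we need.

**Theorem 4 ([1]).** *DMVP is NP-complete on caterpillars in $\mathcal R$, and on combs in $\mathcal B_\Delta$ for every fixed $\Delta\ge2$.*

*Proof.* Extend the gadget's spine at both ends, and let $z_0=g$ and $p=2k+1$. Place the odd-numbered waypoints beyond $g'$, and $z_2,z_4,\dots$ before $g$.

For $\mathcal R$, let $z_p$ be an end of the extended spine, at any distance. Let $z_1,\dots,z_{p-1}$ be tips of teeth, and omit the flashes. The edge at each of $z_1,\dots,z_p$ is present only when the guide crosses it. So every covering journey is punctual.

For combs, let each of $z_1,\dots,z_p$ be the top of its own stem of $\ell$ edges. Then $t(z_p)=(2p-1)\ell+c$, where $c$ does not depend on $\ell$. Take $\ell=c+4$. A covering journey crosses every stem outwards and all but one inwards. If it meets the deadline, each of these crossings takes at most $\ell+c\le\Delta(\ell-2)$ steps. By Lemma 3, the agent reaches each waypoint no earlier than the guide, so it reaches $z_p$ last. It also leaves each other waypoint no later than the guide. Hence it is punctual.

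In both cases Lemma 2 completes the reduction. ∎

The next lemma lets many waypoints share one stem. Give each of $z_1,\dots,z_{p-1}$ a *level* in $\{1,\dots,h\}$, and give $z_0$ and $z_p$ level $h+1$. An *$i$-gap* is a pair $(u,v)$ of waypoints that are consecutive among those of level at least $i$. Its *excess* is
$$e(u,v)=t(v)-t(u)-\operatorname{dist}(u,v).$$
Let $E_i$ be the largest excess of an $i$-gap.

**Lemma 4 (Forcing lemma).** *Suppose $z_p$ is the top of a stem of $\ell$ edges with $t(z_p)\le\Delta(\ell-2)$. Suppose also that each level $i\le h$ has a stem of $\ell_i$ edges such that:*

1. *its crown contains all waypoints of level $i$, at distinct distances from the top, and none of lower level;*
2. *every $i$-gap has exactly one end in its crown;*
3. *$E_i\le(\Delta-1)\ell_i-2\Delta$.*

*Then every covering journey that meets the deadline is punctual.*

*Proof.* The agent is on time at $z_0$. By Lemma 3 it cannot reach $z_p$ before the guide, so it is on time there too. Process the other waypoints by decreasing level. Within a level, process them by decreasing distance $d(\cdot)$ from the top of that level's stem.

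Let $z$, of level $i$, be next, and assume the agent is on time at all processed waypoints. It visits $z$ at some time $t$ between $t(u)$ and $t(u')$, where $u$ and $u'$ are consecutive among the processed waypoints. By conditions 1 and 2, exactly one waypoint $v$ from $u$ to $u'$ inclusive lies in the crown. Either $v\in\{u,u'\}$ and $(u,u')$ is an $i$-gap, or $v$ is an unprocessed waypoint of level $i$ and both $(u,v)$ and $(v,u')$ are $i$-gaps. In particular, Lemma 3 applies between $t(u)$ and $t(u')$.

Suppose $v\ne u$. The guide reaches the top at time $t(v)-d(v)$. The agent can reach the base at most $e(u,v)$ steps before the guide does. To reach the top first, it would have to cross the stem in fewer than $\ell_i+e(u,v)\le\Delta(\ell_i-2)$ steps. It would then share a move with the guide, and so could not arrive first. Therefore
$$t\ge t(v)-d(v)+d(z).\tag{1}$$
If $v\ne u'$, the same argument with time reversed gives
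$$t\le t(v)+d(v)-d(z).\tag{2}$$

If $v=u$, then $t\ge t(v)+\operatorname{dist}(v,z)$, and (2) puts $z$ on the path from $v$ to the top. This is impossible for a leaf other than $v$. The case $v=u'$ is symmetric. Hence both (1) and (2) hold, and $d(z)\le d(v)$. Since $z$ is the farthest unprocessed waypoint of its level, $v=z$. Now (1) and (2) give $t=t(z)$. ∎

**Theorem 5.** *Fix $\Delta\ge2$. DMVP in $\mathcal B_\Delta$ is NP-complete on tripods. On caterpillars, it is not solvable in polynomial time unless $\mathrm{FPT}=\mathrm W[1]$. Both lower bounds also hold for approximation within any constant factor less than $\Delta$.*

*Proof.* We build a tree with three arms for tripods, or two for caterpillars, meeting at $z_0$.

First we assign the waypoints to arms. Begin with the sequence $z_0,z_p$, where $z_0$ is on no arm and $z_p$ is on the first arm. A pair of consecutive waypoints *misses* an arm if neither is on it. In each round, choose an arm missed by the most pairs, and insert a new waypoint on that arm into every pair that misses it. Consecutive waypoints are never on the same arm. After a round, every pair has exactly one end on the chosen arm.

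Stop as soon as some arm has at least $k+1$ waypoints. Then $p\le6k$. Let $h$ be the number of rounds. With three arms, every pair misses an arm, so each round multiplies the number of pairs by at least $4/3$, and $h=O(\log k)$. With two arms, the first pair always misses an arm, so $h=O(k)$. Give the waypoints of the successive rounds the levels $h,h-1,\dots,1$.

Let $m$ be the maximum of $p$, $\sigma_0$ and the number of gadget edges, and put $L_i=20^im$. An arm with at least $k+1$ waypoints begins with the gadget, with $g=z_0$. This provides the $k+1$ passes. The waypoints of level $i$ are tips of teeth attached to their arm at distinct distances in $(2L_i,2L_i+m)$ from $z_0$. Their stem is the part of that arm between distances $L_i$ and $2L_i$. Each arm ends at its last tooth, except the first. It extends to distance $3L_h$ and then continues through a final stem of $\ell$ edges to $z_p$.

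Conditions 1 and 2 of Lemma 4 hold by construction. A waypoint of level $i$ is inserted into a pair whose path contains $z_0$, so
$$E_1\le m,\qquad E_{i+1}\le2E_i+2(2L_i+m).$$
By induction $E_i\le L_i/4$. This is at most $(\Delta-1)L_i-2\Delta$, which is condition 3. Finally, $t(z_p)=\ell+c$ with $c$ independent of $\ell$, so any $\ell\ge c+4$ is long enough.

By Lemmas 2 and 4, the deadline can be met exactly when the items can be packed. The instance has size polynomial in $20^hm$. For tripods this is a polynomial reduction. For caterpillars it takes $2^{O(k)}$ times polynomial time, so a polynomial algorithm would put Unary Bin Packing in FPT.

For approximation, let the flashes continue for $2\Delta n$ steps after the deadline. Suppose some covering journey takes at most $\Delta(\ell-2)$ steps. By Lemma 3 it never crosses the final stem inwards. So after its last visit to the base of that stem it goes to $z_p$, sharing a move with the guide. Following the guide from that move on gives a covering journey that meets the deadline. Thus the optimum is at most $\ell+c$ if the items can be packed, and exceeds $\Delta(\ell-2)$ otherwise. Taking $\ell$ to be a large constant multiple of $c$ proves the claim. ∎

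The factor $\Delta$ matches the approximation for trees in [1, Theorem 11]. We now define the trees used for Theorem 2.

**Definition 3.** Fix $\Delta\ge1$. For a positive integer $m$, put $L_i=(100\Delta^2)^im$. Let $\Phi_1$ be a caterpillar with at most $5L_1$ edges whose spine ends at a vertex $b_1$. For $i\ge2$, obtain $\Phi_i$ from $\Phi_{i-1}$ by adding:

- a *stalk*, which is a path of $a_i=(2\Delta-1)L_i$ edges from $b_{i-1}$ to a new vertex $b_i$;
- a *frond* at $b_i$, which is a stem of $\ell_i=4L_i$ edges followed by a crown. The crown is a caterpillar with at most $m$ edges whose spine continues the stem.

A *$\Delta$-fern* is a tree $\Phi_h$ with a further path of any length, the *tail*, attached at $b_h$.

By induction, $\Phi_i$ has at most $6\Delta L_i$ edges.

**Theorem 6.** *For every fixed $\Delta\ge1$, DMVP in $\mathcal B_{\Delta+1}$ is NP-complete on $\Delta$-ferns.*

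*Proof.* We use the construction above with a flash every $\Delta+1$ steps. Let $h$ be least with $2^{h-1}\ge k+1$. Let $m$ be the maximum of $2^h$, $\sigma_0$ and the number of gadget edges. Form $\Phi_1$ from the gadget, with $g=b_1$, followed by a stem of $\ell_1=4L_1$ edges and a crown.

Let $z_0=b_h$, and let $z_p$ be the end of the tail. For $i=h,\dots,1$, insert a waypoint of level $i$ between every two consecutive waypoints. These $2^{h-i}$ waypoints are the tips of consecutive teeth in crown $i$. Each waypoint of level 1 gives a traversal from $g$ to $g'$, so there are enough passes. Conditions 1 and 2 of Lemma 4 hold.

We have $E_1\le m$. For $i\ge2$, the path of an $i$-gap contains $b_i$, and the waypoint inserted into that gap lies in $\Phi_{i-1}$. Hence
$$E_i\le2E_{i-1}+2(a_i+6\Delta L_{i-1}).$$
By induction,
$$E_i\le(4\Delta-1)L_i\le\Delta\ell_i-2(\Delta+1),$$
which is condition 3 for flash period $\Delta+1$. Choose the length of the tail as for the final stem in Theorem 5. Since $h=O(\log k)$, Lemmas 2 and 4 give a polynomial reduction. ∎

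## 4 Upper Bounds

We first give an algorithm for graphs that resemble a path or a cycle. We then show that excluding a star, a comb and a tripod leaves only such graphs.

**Definition 4.** A *necklace* is a union of edge-disjoint connected graphs $B_1,\dots,B_m$, called *beads*, with distinct vertices $c_0,\dots,c_m$, called *joints*. The joints in $B_i$ are exactly $c_{i-1}$ and $c_i$, and beads share only joints. We also allow *cyclic* necklaces, in which $c_0=c_m$ and $m\ge3$.

In a *$w$-necklace*, a bead is *small* if it has at most $w$ edges, and *large* otherwise. The large beads together must be a union of at most $w$ edge-disjoint threads, none of which has a joint as an inner vertex.

Every caterpillar with at least one edge is a 3-necklace.

**Lemma 5 (Revisit lemma).** *Fix $w$ and $\Delta$. In $\mathcal B_\Delta$, a lean journey on a $w$-necklace visits each vertex $O(\log n)$ times.*

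*Proof.* A *leg* is the part of the journey between two consecutive visits to joints. It stays in one bead, and it *crosses* that bead if its ends differ. An excursion from a vertex of $B_i$ either stays within $B_i$ and its adjacent beads, or crosses an adjacent bead. By Observation 2, it suffices to show that each bead is crossed $O(\log n)$ times. For this we may trim the journey so that it starts and ends at joints.

*Protected legs.* A leg meets each thread of a large bead in an initial and a final segment, either of which may be empty. For each such thread, *protect* one leg with the longest initial segment and one with the longest final segment. There are at most $2w$ protected legs. They visit every vertex of the large beads that the journey visits. None of the replacements below removes a protected leg.

*Positions.* Define the length of a bead as the distance between its joints within the bead. Place the joints at integer positions on a line, spaced by these lengths. A cyclic necklace is unrolled periodically. Changing position by $D$ takes at least $D$ moves.

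Suppose the necklace is cyclic, with total length $L$. The small beads, together with shortest paths across the large beads, form a connected graph with at most $wL$ edges. A subjourney that advances by $(2\Delta w+1)L$ is closed in $G$. It must contain a protected leg, since otherwise a tour of this graph could replace it. Hence the journey meets only $O(1)$ copies of each bead.

In both cases, all visited positions lie in an interval of length $O(n)$, and it suffices to bound the crossings of one bead on the line. Put its left joint at position 0.

*Counting by squares.* List the positions of the successive joint visits. For integers $x,y\ge0$, delete the positions in $(-x,y]$, and let $c(x,y)$ count the changes of side in what remains. We want to bound $c(0,0)$. Give the square $[x,x+s]\times[y,y+s]$ the weight
$$\mu=c(x,y)-c(x+s,y)-c(x,y+s)+c(x+s,y+s).$$
This is the inclusion–exclusion used to count points of persistence diagrams [7].

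Put $K=12\Delta w$. Choose $N=2^jK=O(n)$ larger than the absolute value of every visited position. Tile $[0,N]^2$ as follows. One tile is $[0,K]^2$. For $s=1,2,4,\dots$, tile the region between $[0,sK]^2$ and $[0,2sK]^2$ with $3K^2$ squares of side $s$. There are $O(\log n)$ tiles. Their weights telescope to $c(0,0)$, because $c$ vanishes when either argument is $N$. It remains to prove that each tile has weight at most a constant.

*From weight to zigzags.* Fix a tile, and call $(-x-s,\,y+s]$ its *window*. Delete the positions in $(-x,y]$. Write the remaining positions on the left as $\mathsf a$ if they are in the window, and as $\mathsf A$ otherwise. Use $\mathsf b$ and $\mathsf B$ in the same way on the right. The four terms of $\mu$ count the changes of side in this word after deleting nothing, every $\mathsf a$, every $\mathsf b$, or both.

Cut the word into blocks, letting each capital letter end one block and begin the next. All four counts are additive over blocks. A block with $f$ changes of side contributes at most $f$, since deleting letters creates no additional changes. A block between two different capitals contributes $f-1$, and a block between two equal capitals contributes $\max(f-2,0)$. In either case the contribution is zero when $f\le2$, as $f$ is odd in the first case. Allowing for the first and last blocks, we get
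$$\mu\le4+5Z,\qquad\text{where } Z=\sum_{\text{blocks}}\lfloor f/3\rfloor.$$

We may assume $Z>0$. Let $\alpha$ be the greatest joint position that is at most $-x$, and $\beta$ the least joint position greater than $y$. A block with $f\ge3$ contains both lowercase letters, so $\alpha$ and $\beta$ are in the window. Every change of side is a traversal between $\alpha$ and $\beta$. We thus obtain $Z$ subjourneys, sharing no steps, each of which makes three such traversals and visits only joints in the window. Call them *zigzags*. Discard the at most $2w$ zigzags that contain a protected leg.

For the tile $[0,K]^2$, each remaining zigzag contains a closed subjourney, and hence has a private vertex. That vertex lies in a small bead with a joint in the window. There are only $O(Kw)$ such vertices, so $Z=O(1)$.

*Replacing zigzags.* Every other tile satisfies $Ks\le x+y\le4Ks$. Choose as *anchors* $\alpha$, $\beta$, and a maximal set of joints in $[\alpha,\beta]$ that are pairwise more than $s$ apart. There are at most $4K+5$ anchors, and every joint in the window is within distance $s$ of one.

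The *patch* of an anchor consists of the joints within distance $s$ of it, all small beads at these joints, and a shortest path across each large bead between two of them. It is connected and has at most $(2s+2)w+2s\le6sw$ edges. It can therefore be toured within $12\Delta sw=Ks$ steps.

Suppose at least $4K+5$ zigzags remain, and assign a different one to each anchor. The zigzag passes its anchor in its first and third traversals. The closed subjourney between these two visits includes the whole second traversal, so it has at least $\beta-\alpha>Ks$ moves. Replace it by a tour of the anchor's patch, followed by waiting. Do this for all anchors at once.

The number of moves decreases, and no vertex is lost. Indeed, a vertex of a replaced part lies either in a large bead, where a protected leg visits it, or in a small bead that belongs to some patch. This contradicts leanness. Hence $Z\le4K+4+2w$, which completes the proof. ∎

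**Theorem 7.** *For fixed $w$ and $\Delta$, DMVP in $\mathcal B_\Delta$ is solvable on $w$-necklaces in $n^{O(\log n)}$ time.*

*Proof.* List the beads in order. Within each bead, list the ends of its threads, and then the inner vertices of one thread after another. This shows that the cutwidth is $O(w)$. Apply Lemmas 1 and 5. The algorithm does not need to be given the beads. ∎

For the structural step, let $\Gamma_k$ be the comb obtained from a path on $k$ vertices by attaching a path of $k$ edges at each vertex. Let $Y_k$ be the tripod with $k$ edges and $k$ teeth on each arm. Every star, comb or tripod is a subgraph of $K_{1,k}$, $\Gamma_k$ or $Y_k$, respectively, for large enough $k$.

**Lemma 6.** *For every $k\ge3$ there is a $w$ with the following property. If a connected graph $G$ with at least one edge contains no subdivision of $K_{1,k}$, $\Gamma_k$ or $Y_k$, then it is a $w$-necklace. If it also contains no caterpillar with $k$ teeth, then it is a union of at most $w$ edge-disjoint threads.*

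*Proof.* In this proof, "bounded" means bounded by a function of $k$. The degrees of $G$ are less than $k$. We may assume that $G$ is large, since a graph of bounded size is a single small bead.

*Step 1: There are few junctions.* A *claw* consists of three paths of $k$ edges that share one end and are otherwise disjoint. A *junction* is the common end of some claw.

If there are very many junctions, bounded degree gives many disjoint claws. Extend these to a spanning tree, and take the minimal subtree containing their centers. Mark the centers and the branch vertices of this subtree. Each marked vertex is a junction of the spanning tree, since a path leading to a center can be continued along that center's claw.

As degrees are bounded, some path in the subtree contains $k$ marked vertices. Each of them starts a path of $k$ edges that leaves this path, and together they give a subdivision of $\Gamma_k$. So the number of junctions is bounded.

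*Step 2: Most edges are local.* Take any spanning tree, and delete all its leaves $k$ times over to obtain a tree $S$. For $v\in S$, the *bush* $D_v$ consists of $v$ and the deleted vertices that hang from it. Bushes are connected, have bounded size, and partition the vertices of $G$. Every branch vertex of $S$ is a junction, so boundedly many vertices of $S$ have degree other than two.

Call $v\in S$ *exceptional* if it is within distance $2k$ in $S$ of such a vertex, or if $D_v$ contains a junction. There are boundedly many exceptional vertices.

If $v$ is not exceptional, an edge of $G$ from $D_v$ to $D_{v'}$ must satisfy $\operatorname{dist}_S(v,v')\le2k$. Otherwise $v$ would be a junction. Two paths of its claw would run along $S$. The third would run through the two bushes to $v'$, and then up to $k$ edges along $S$ towards $v$.

*Step 3: Almost all of $G$ lies in strings of bounded beads.* Deleting the exceptional vertices from $S$ leaves boundedly many paths. Let $v_1\dots v_s$ be one of them, and let $H$ be the subgraph of $G$ induced by its bushes. Give the vertices of $D_{v_i}$ the *index* $i$. By Step 2, an edge of $H$ changes the index by at most $2k$. Moreover, only the first $2k$ and last $2k$ bushes can have neighbors outside $H$.

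Put $M=2k^2+k$, and suppose $2k<i$ and $i+2M\le s-2k$. We claim that a single vertex meets all paths in $H$ from index at most $i$ to index at least $i+2M$.

If not, Menger's theorem gives two disjoint such paths. Both meet the bushes whose indices are within $k$ of $i+M$. These bushes induce a connected subgraph, so take a shortest connection between the two paths inside it. Each end of the connection is at least $(M-k)/(2k)=k$ edges from both ends of its path. Either end is therefore a junction, which is a contradiction. This proves the claim. The separating vertex must be one of $v_i,\dots,v_{i+2M}$.

Call $v_j$ a *pin* if $2k<j\le s-2k$ and $v_j$ separates the first $2k$ bushes from the last $2k$ bushes in $H$. The vertices given by the claim are pins. Hence every component of $H$ minus the pins spans a bounded range of indices, and has bounded size. If there are fewer than two pins, $H$ itself has bounded size.

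Suppose there are at least two pins. No edge or component joins two nonconsecutive pins, as it would bypass a pin. For the same reason, the component containing the first $2k$ bushes is adjacent only to the first pin, and the component containing the last $2k$ bushes only to the last pin. Deleting these two components from $H$ leaves a necklace whose joints are the pins and whose beads have bounded size. It is attached to the rest of $G$ only at its two end joints. Call it a *string*.

We have found boundedly many disjoint strings that contain all but boundedly many vertices of $G$.

*Step 4: Arranging the strings.* If a bead is not just a path between its joints, then it contains a shortest such path together with a tooth. Call a string *rich* if it has at least $4k+4$ beads of this kind. A vertex lies in at most two beads. So a rich string contains a path between its ends with teeth at $2k$ distinct inner vertices. In particular, it contains two disjoint paths with $k$ teeth each, one starting at each end.

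Delete from $G$ the edges of the rich strings and all their vertices except their end joints. The remaining graph $G_0$ is a union of boundedly many threads, apart from isolated end joints. No component of $G_0$ contains three ends of rich strings. Otherwise, a minimal tree joining them in that component, extended into the strings, would contain a subdivision of $Y_k$.

Since $G$ is connected, the components of $G_0$ and the rich strings therefore alternate along a single path or cycle. The nontrivial components of $G_0$ and the beads of the rich strings make $G$ a $w$-necklace for bounded $w$. In an end bead, any missing joint can be chosen arbitrarily.

If $G$ contains no caterpillar with $k$ teeth, there are no rich strings, and $G=G_0$. ∎

**Proof of Theorem 1.** Every caterpillar is a comb and is a subgraph of a tripod, so exactly one case applies. Case (c) follows from Theorems 3, 4 and 5.

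In the other cases, closure gives a $k$ for which Lemma 6 applies to every member of $\mathcal C$ with an edge. In case (b), Theorem 7 gives the algorithm, and Theorems 4 and 5 give the lower bounds. In case (a), for large enough $k$, each member is a union of boundedly many threads. Its cutwidth is bounded, and by Observation 2 a lean journey visits each vertex a bounded number of times, even in $\mathcal R$. Lemma 1 then gives a polynomial algorithm. ∎

Next we show that the crossings forced in Theorem 6 cannot be forced when edges return one step sooner.

**Theorem 8.** *For every fixed $\Delta\ge1$, DMVP in $\mathcal B_\Delta$ is solvable in $n^{O(\log^3n)}$ time on connected subgraphs of $\Delta$-ferns.*

*Proof.* Let $G$ be such a subgraph, and consider a lean journey in $G$. Parts of the fern are understood to be intersected with $G$. The indices $i\ge2$ with $b_i\in G$ form an interval of length $O(\log n)$, because the stalks grow geometrically. Fix such an $i$. By Definition 3, both $\Phi_{i-1}$ and crown $i$ can be toured in fewer than $L_i$ steps.

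Write the successive excursions from $b_i$ as a word. Use $\mathsf I$ for an excursion inwards along stalk $i$, $\mathsf F$ for one into the frond, and $\mathsf O$ for one outwards. Let $I_i$, $F_i$ and $O_i$ be the numbers of these letters.

If there are at least two inward excursions, all of them reach $b_{i-1}$. Otherwise the one that goes least far would have no private vertex. Similarly, if there are at least two excursions into the frond, all of them reach the crown. The word cannot contain $\mathsf{II}$, since the closed subjourney from $b_{i-1}$ to $b_i$ and back would have no private vertex. Likewise it cannot contain $\mathsf{FF}$.

We claim that the word has no two disjoint occurrences of $\mathsf{IFI}$. Suppose it does, and make two replacements.

- In the first occurrence, the part up to the first arrival in the crown has at least $2a_i+\ell_i=(4\Delta+2)L_i$ moves. Replace it by walking straight up the stem and touring the crown. This takes fewer than $\Delta\ell_i+L_i=(4\Delta+1)L_i$ steps.
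- In the second occurrence, take the closed subjourney between a visit to $b_{i-1}$ in its first $\mathsf I$ and one in its last $\mathsf I$. It has more than $L_i$ moves. Replace it by a tour of $\Phi_{i-1}$.

Both replacements fit in the available time and save moves. The first covers the frond, the second covers $\Phi_{i-1}$, and the stalk is still traversed. This contradicts leanness and proves the claim.

Consequently $\mathsf{IFI}$ occurs at most twice. There are at most $O_i+1$ maximal runs without $\mathsf O$, and each alternates between $\mathsf I$ and $\mathsf F$. Hence
$$I_i\le O_i+3,\qquad F_i\le I_i+O_i+1.$$
If there are at least two outward excursions from $b_{i-1}$, they all reach $b_i$. Passing from one to the next then gives an inward excursion from $b_i$. Thus
$$O_{i-1}\le I_i+1\le O_i+4.$$
For the largest index, the outward part of $G$ is a path, so $O_i\le1$.

It follows that each frond is entered $O(\log n)$ times. Each frond is a caterpillar, and so is the rest of $G$. The journey therefore splits into $O(\log^2n)$ lean journeys on caterpillars. By Lemma 5, it visits each vertex $O(\log^3n)$ times. Listing each frond immediately after its vertex $b_i$ shows that the cutwidth is bounded, so Lemma 1 applies. ∎

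Theorems 6 and 8 together prove Theorem 2. We finish with the third problem of the introduction.

**Corollary 1.** *There is a class of caterpillars over which DMVP is solvable in polynomial time in $\mathcal B_\Delta$ for every fixed $\Delta$, but not in $\mathcal R$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.*

*Proof.* Take the $n$-vertex graphs that consist of a caterpillar $H$ on $q\le2^{\sqrt{\log_2n}}$ vertices and a path continuing its spine. In the proof of Theorem 4, the path to $z_p$ may have any length. Lengthening it gives a reduction to this class in $\mathcal R$ that runs in $q^{O(\log q)}$ time. This proves the lower bound.

In $\mathcal B_\Delta$, an optimal lean journey makes at most one excursion from $H$ into the path. It therefore has $O(1)$ maximal stays in $H$, and by Observation 2 it crosses each edge of the path $O(1)$ times. By Lemma 5, each stay visits each vertex $O(\log q)$ times.

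Replace each stay that lasts more than $2\Delta q$ steps by a walk with the same ends that covers $H$ and uses each edge at most twice. This walk can be completed in the first $2\Delta q$ steps of the stay. After guessing the $O(1)$ starting times of the stays, we have only $O(q)$ candidate steps for moves in $H$. The dynamic program of Lemma 1 then takes $q^{O(\log q)}n^{O(1)}=n^{O(1)}$ time. ∎

## 5 Open Problems and Discussion

Over closed classes, stars and caterpillars are the sources of NP-hardness in $\mathcal R$. A fixed recurrence bound replaces caterpillars by combs and tripods. Assuming $\mathrm{FPT}\ne\mathrm W[1]$, the *polynomial* closed classes are the same in $\mathcal R$ and in $\mathcal B_\Delta$ for $\Delta\ge2$. So the conjecture of [1] on this point holds for closed classes, although Corollary 1 conditionally refutes it in general.

Our lower bound for caterpillars excludes polynomial time, assuming $\mathrm{FPT}\ne\mathrm W[1]$, but we have not shown that $n^{O(\log n)}$ is optimal. Is there an $n^{o(\log n)}$ algorithm?

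We also have no classification of classes that are closed only under connected subgraphs. By Theorem 2, such a classification must depend on the exact value of $\Delta$, unless NP has quasi-polynomial algorithms. For ferns, the deciding comparison is whether an agent that waits up to $\Delta-1$ steps at every edge can climb a stem before a guide that first makes a detour. We would like to know whether a comparison of this kind characterizes the hard classes of trees in general.

Finally, all our results concern one agent. It remains open to us what the corresponding classification is when the number of agents is part of the input.
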